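# How Well Can Call Center Staffing Be Optimized in Polynomial Time? A Trichotomy for the M(t)/M/s(t) Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a polynomial-time algorithm can approach the cheapest work schedule for a call center whose periods interact through the queue. The model is an $M(t)/M/s(t)$ queue with $p$ periods, arrival rate of order $n$, and waiting time limit $\tau=\theta/\sqrt n$. The service level must average at least $l>1/2$ in each period. It must also be at least a floor $\varphi$ at every instant, except in the last $\tau$ time units of a period. We find three regimes for the excess cost, ignoring factors polynomial in $p$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With no floor, the best achievable exponent of $n$ is 1. With a floor between 0 and $1/2$ it is $1/2$, provided that periods are short enough or $l$ is high enough. With a floor of at least $1/2$, a cutting plane method that simulates a Gaussian approximation of the queue achieves excess $O(\log^2 n)$, with no concavity assumption. Both lower bounds hold even when every tour is one unbroken shift.

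**Keywords:** call centers, cutting planes, simulation optimization, hardness of approximation, square-root staffing

## 1. Introduction

This paper concerns the problem of assigning agents to tours (work schedules) at minimum cost, subject to a service level requirement in each period. The traditional method has two steps. It sets a staffing requirement for each period, and then covers the requirements with tours. It cannot exploit the fact that agents in one period improve service in the next.

Atlason, Epelman, and Henderson (2004) joined the two steps by generating cutting planes from a simulation. Their method is exact if the service levels are concave in the staffing vector and valid subgradients are available. They observed that service levels are in fact S-shaped, conjectured concavity at high staffing levels, and identified computational effort as the main obstacle. Their later method assumes pseudoconcavity instead (Atlason, Epelman, and Henderson, 2008). Cezik and L'Ecuyer (2008) extend the approach to several skills. Ingolfsson et al. (2010) constrain the instantaneous service level, rather than its average over a period, and use heuristic cuts.

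This leaves a basic question. Can *any* efficient method guarantee much better schedules than the traditional one?

For one stationary period, square-root staffing and its refinements are very accurate (Halfin and Whitt, 1981; Borst, Mandelbaum, and Reiman, 2004; Janssen, van Leeuwaarden, and Zwart, 2011). Jennings et al. (1996) give a time-varying square-root rule, without tours. For fixed requirements and unbroken shifts, the covering problem is a network flow problem (Veinott and Wagner, 1962). For the joint problem we know of no earlier polynomial-time guarantee below the square-root scale, and no lower bound that grows with the size of the center.

We answer the question for the $M(t)/M/s(t)$ queue with arrival rate of order $n$ and waiting time limit $O(n^{-1/2})$. Our formulation has both a target $l$ for the period averages and an instantaneous floor $\varphi$. Up to factors polynomial in the number of periods, theorem 1 gives the following picture.

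| Floor | Achievable excess cost | Not achievable |
|---|---|---|
| $\varphi=0$ | $n$ | $n^{1-\varepsilon}$ |
| $0<\varphi<1/2$ | $\sqrt n$ | $n^{1/2-\varepsilon}$ |
| $\varphi\ge1/2$ | $\log^2n$ | |

The lower bounds assume $l>1/2$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The second also needs short periods, a high target or a small floor. In the first two rows, the traditional method already has the best exponent. Thus the original formulation is very hard, but a 50% floor makes it nearly exactly solvable, and no lower floor does so in general.

The algorithm combines the inequality of Ehrhard (1983) with a strong approximation in the manner of Kurtz (1978). The use of such inequalities to convexify probabilistic constraints goes back to Prékopa; see Prékopa (1995). The lower bounds adapt the standard hardness argument for concave-cost flows (see Guisewite and Pardalos, 1990). The work there lies in making a single queue produce the concave cost, even when the floor is just below $1/2$.

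Section 2 states the model and the theorem. Section 3 develops the algorithm, section 4 proves the lower bounds, and section 5 concludes.

## 2. Call center staffing

### 2.1. Formulation and notation

Fix rational constants $T>0$, $\kappa\in(0,1)$, $\theta\ge0$ and $l,\varphi\in[0,1)$. The letters $c$ and $C$ in estimates, and the constants in $O(\cdot)$, may depend on these.

There are $p$ periods $[(i-1)T,iT)$. Calls arrive to an initially empty system in a Poisson process. Its rate is piecewise constant, with rational data, and satisfies $\kappa n\le\lambda(t)\le n$ for an integer $n\ge4$. Service times are independent exponentials with mean 1. For a staffing vector $y$, let $y(t)=y_i$ in period $i$, and $y(t)=y_p$ after the last period. Adding a scalar to a vector means adding it to each component.

A call enters service at the first time $t$, at or after its arrival, when fewer than $y(t)$ earlier calls remain. This is the discipline in section 6.1 of Atlason, Epelman, and Henderson (2004). In particular, service is not interrupted when staffing drops. Induction over the calls shows that raising $y$ delays no start and no departure. We call this property *monotonicity*.

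Let $N(t)$ and $D(t)$ count arrivals and departures, let $Q=N-D$, and let $B(t)$ be the number in service. Then
$$B=\min(Q,y)+(B-y)^+,$$
and the last term is positive only after a drop in staffing.

Let $\tau=\theta/\sqrt n$, and let $S(t,y)$ be the probability that a call arriving at $t$ waits at most $\tau$. Call $t$ *inner* if $t$ and $t+\tau$ lie in the same period. For inner $t$,
$$S(t,y)=P[U(t)<y(t)],\qquad U(t):=N(t)-D(t+\tau). \tag{1}$$
Indeed, if the call is still waiting at $t+\tau$, then no later call has started, and $U(t)$ is the number of its predecessors present. Otherwise that number is below $y(t)$ and is at least $U(t)$.

We call $y$ *feasible* if
$$\int_{(i-1)T}^{iT}\lambda(t)\,\big(S(t,y)-l\big)\,dt\ge0\ \text{ for all } i,\qquad S(t,y)\ge\varphi\ \text{ for all inner }t. \tag{2}$$
Since arrivals are Poisson, the first condition says that the long-run fraction of calls answered on time is at least $l$ in each period.

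The tours are the columns of a 0–1 matrix $A$ with no zero row. Their rational costs are scaled so that $0\le c_j\le1$. The problem is
$$\mathrm{OPT}=\min\{c^Tx:\ Ax\text{ is feasible},\ x\ge0\text{ and integer}\}. \tag{3}$$
For $\varphi=0$ this is problem (1) of Atlason, Epelman, and Henderson (2004), without side constraints on $x$.

### 2.2. The main result

An algorithm is *polynomial* if its running time is polynomial in $n$ and the input length, so that it has time to simulate the center. It may be randomized. It has *excess* $e(n,p)$ if, with probability at least $2/3$, it returns a feasible schedule of cost at most $\mathrm{OPT}+e(n,p)$.

**Theorem 1.** *In the negative statements below, assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $l>1/2$, and let $k$ and $\varepsilon>0$ be arbitrary constants.*

1. *If $\varphi=0$, the two-step method of section 2.3 has excess $O(pn)$. No polynomial algorithm has excess $O(p^kn^{1-\varepsilon})$.*
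2. *If $0<\varphi<1/2$, the two-step method has excess $O(p\sqrt n)$. No polynomial algorithm has excess $O(p^kn^{1/2-\varepsilon})$, provided that $(1-l)T\le w_0(\varphi)$ or $\varphi<\varphi_0(T,\kappa,\theta,l)$. Here $w_0$ and $\varphi_0$ are positive.*
3. *If $\varphi\ge1/2$, algorithm 1 is polynomial and has excess $O(p^4\log^2n)$. The same holds for any $\varphi>0$ if $l\le\varphi$.*

*The negative statements hold even if each tour is an interval of periods, and its cost is the sum of nonnegative wages attached to those periods.*

### 2.3. The two-step method

Let $m$ be the offered load, defined by $m'=\lambda-m$ and $m(0)=0$. With unlimited staffing, $Q(t)$ is Poisson with mean $m(t)$. We have $\kappa n(1-e^{-t})\le m(t)\le n$ and $|m'|\le n$. Let $\bar m_i$ be the supremum of $m$ over period $i$.

**Lemma 2.** *There is a constant $C_0$ such that $y$ is feasible whenever $y_i\ge\bar m_i+C_0\sqrt n$ for all $i$. If $\varphi>0$, every feasible $y$ satisfies*
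$$y_i\ge\bar m_i-C_0\sqrt n\quad\text{for all }i. \tag{4}$$

*Proof.* Let $\gamma=n^{-1/2}$, $V=\gamma(Q-m)$ and $C_0\ge6$. The drift of $e^V$, divided by $e^V$, is
$$\lambda(e^\gamma-1)+B(e^{-\gamma}-1)-\gamma(\lambda-m)\le(\gamma-\gamma^2)(m-B)+2 .$$
Under the first hypothesis, $B-m\ge\sqrt n\min(V,C_0)$. The right side is therefore at most $-1$ when $V\ge6$, and at most $2+|V|$ otherwise. Hence $(Ee^V)'\le-Ee^V+9e^6$, and $P[Q(t)\ge y(t)]\le9e^{6-C_0}$ for all $t$. A large $C_0$ gives (2).

For the second claim, monotonicity shows that $U(t)$ is at least its value under unlimited staffing. That variable has mean at least $m(t)-n\tau$ and variance $O(n)$. By (1) and Chebyshev's inequality, the floor forces $y(t)\ge m(t)-O(\sqrt n)$ at inner times. The bound $|m'|\le n$ extends this to the whole period. If there are no inner times, then $n\le(\theta/T)^2$ and (4) is trivial for large $C_0$. □

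Let $\Gamma(y)=\min\{c^Tx:Ax\ge y,\ x\ge0\}$. This function is convex, nondecreasing and $p$-Lipschitz in the maximum norm. Rounding up a basic optimal solution gives an integer cover of $y$ that costs at most $\Gamma(y)+p$.

The *two-step method* covers $\lceil\bar m+C_0\sqrt n\rceil$ in this way. Its cost is $O(pn)$, and by (4) its excess is $O(p\sqrt n)$ when $\varphi>0$. This proves the positive statements in parts 1 and 2.

## 3. The cutting plane method

In this section the hypotheses of part 3 hold and $L=\log n$. We may assume that $n\ge C_1p^3L^2$ for a large constant $C_1$, since otherwise the two-step method has the required excess.

### 3.1. A convex approximation

Divide time into slots of length $h=T/\lceil nT\rceil\le1/n$, and let $t_k=kh$ and $r=\lceil\tau/h\rceil$. Let $\lambda_k$ and $m_k$ be the integrals of $\lambda$ and $m$ over $[t_k,t_{k+1})$. Let $\xi_k,\xi_k'$ be independent standard normals. For a real staffing vector $s$, put $Z_0=0$ and
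$$a_k=\lambda_k+\sqrt{\lambda_k}\,\xi_k,\qquad Z_{k+1}=Z_k+a_k-h\min(Z_k,s(t_k))-\sqrt{m_k}\,\xi'_k. \tag{5}$$
Unlike the noise in the queue, the noise in (5) does not depend on the staffing.

Let $K_i$ be the set of $k$ for which $t_k$ is an inner time of period $i$. For $k\in K_i$, define
$$\tilde U_k=Z_{k+r}-(a_k+\dots+a_{k+r-1}),\qquad\tilde S_k(s)=P[\tilde U_k\le s_i].$$
Let $\mathcal K$ be the set of $s\in\mathbb R^p$ that satisfy (4) and, for every $i$,
$$\frac{\sum_{k\in K_i}\lambda_k\tilde S_k(s)}{\sum_{k\in K_i}\lambda_k}\ge l,\qquad\tilde S_k(s)\ge\varphi\quad(k\in K_i). \tag{6}$$

We use two facts about a standard Gaussian vector $\xi$. Here $\Phi$ is the standard normal distribution function.

- *Ehrhard (1983).* For nonempty closed convex sets $G_0,G_1$ and $0<a<1$,
$$\Phi^{-1}P[\xi\in(1-a)G_0+aG_1]\ge(1-a)\Phi^{-1}P[\xi\in G_0]+a\Phi^{-1}P[\xi\in G_1].$$
- *Gaussian isoperimetry (Borell, 1975).* If $g$ is $\Lambda$-Lipschitz and $\delta\ge0$, then
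$$\Phi^{-1}P[g(\xi)\le x+\delta]\ge\Phi^{-1}P[g(\xi)\le x]+\delta/\Lambda.$$

**Lemma 3.**

1. *The set $\mathcal K$ is convex, and is closed under increasing any component.*
2. *There are positive constants $\epsilon_1$ and $C$ with the following property. If $s$ satisfies (4) and misses each inequality in (6) by at most $\epsilon\le\epsilon_1$, then $s+C\epsilon\sqrt{np}$ satisfies each with $\epsilon$ to spare.*

*Proof.* 1. The function $z-h\min(z,s)=\max\{(1-h)z,\ z-hs\}$ is convex, increasing in $z$ and nonincreasing in $s$. By induction, $\tilde U_k-s_i$ is jointly convex in $(\xi,\xi',s)$ and nonincreasing in $s$. Thus $\tilde S_k$ is nondecreasing, and $\Phi^{-1}\circ\tilde S_k$ is concave by Ehrhard's inequality. The floor constraints therefore define a convex set.

If $l\le\varphi$, the floors imply the average constraints. If $\varphi\ge1/2$, each $\tilde S_k$ is concave on the set defined by the floors, because $\Phi$ is increasing and concave on $[0,\infty)$. In both cases $\mathcal K$ is convex.

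2. The map $z\mapsto z-h\min(z,s)$ is 1-Lipschitz, so $\tilde U_k$ is $O(\sqrt{np})$-Lipschitz in $(\xi,\xi')$. The normal hazard rate is bounded away from zero on $[\Phi^{-1}(\varphi/2),\infty)$. Since $\tilde U_k$ is nonincreasing in $s$, isoperimetry gives
$$1-\tilde S_k(s+\delta)\le e^{-c\delta/\sqrt{np}}\big(1-\tilde S_k(s)\big)\qquad\text{if }\tilde S_k(s)\ge\varphi/2.$$
The claim follows because $l,\varphi<1$. □

### 3.2. Accuracy of the approximation

Although the queue fluctuates on the scale $\sqrt n$, recursion (5) tracks it much more closely.

**Lemma 4.** *There is an integer $\Delta=O(p^3L^2)$ with the following property. For each integer $y$ satisfying (4), the queue can be coupled with (5) at $s=y$ so that, with probability at least $1-1/n$, we have $Q<3n$ throughout and*
$$|U(t)-\tilde U_k|\le\Delta\quad\text{for all $k$ and all inner }t\in[t_k,t_{k+1}).$$

*Proof.* Each probabilistic estimate below fails with probability $O(n^{-2})$, and we work on the event that all of them hold.

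Realize the noise in (5) as the increments of $\int\sqrt\lambda\,dW_1$ and $\int\sqrt m\,dW_2$, for independent Brownian motions $W_1,W_2$. Let $Z(t)=Z_k$ on slot $k$, and let $v=\min(Z,y)$.

*A rough bound.* Both stochastic integrals are $O(\sqrt{npL})$ uniformly in time. By (4), the drift of $Z-m$ is at most $C\sqrt n$ in a slot that starts with $Z\ge m$. It is at least $-1$ in a slot that starts with $Z\le m$. Looking back to the last change of sign gives
$$|Z-m|\le E\quad\text{and}\quad|v-m|\le E,\qquad E:=Cp\sqrt{nL}. \tag{7}$$
Our assumption on $n$ ensures that $p^2L^2\le E\le n/2$.

*Changing the variance.* Since $m(t)\ge cn\min(t,1)$, (7) gives
$$\int_0^{pT}\big(\sqrt m-\sqrt{v^+}\big)^2dt\le\int_0^{pT}\min(E,E^2/m)\,dt=O(p^3L^2).$$
By the exponential martingale inequality, $\int(\sqrt m-\sqrt{v^+})\,dW_2$ is $O(p^2L^2)$ uniformly in time. Also $v<0$ only when $m<E$, so $\int(v^+-v)\,dt=O(E^2/n)=O(p^2L)$.

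*Constructing the queue.* The martingales $\int\sqrt\lambda\,dW_1$ and $\int\sqrt{v^+}\,dW_2$ are orthogonal. By Knight's theorem (Revuz and Yor, 1999, section V.1), they equal
$$W_1'\Big(\int_0^t\lambda\Big)\quad\text{and}\quad W_2'(\tilde I(t)),\qquad\tilde I(t):=\int_0^tv^+,$$
for independent Brownian motions $W_1',W_2'$ on an extended space.

The theorem of Komlós, Major, and Tusnády (see Ethier and Kurtz, 1986, section 7.5) gives independent unit-rate Poisson processes $\Pi_1,\Pi_2$ such that $|\Pi_j(x)-x-W_j'(x)|\le CL$ for all $x\le n^3$, except with probability $O(n^{-2})$. Chernoff bounds also give
$$\tfrac12(x'-x)-CL\le\Pi_j(x')-\Pi_j(x)\le2(x'-x)+CL,\qquad 0\le x\le x'\le n^3. \tag{8}$$

Define the queue by $N(t)=\Pi_1(\int_0^t\lambda)$ and $D(t)=\Pi_2(I(t))$, where $I(t)=\int_0^tB$. It has the correct law. All clocks stay below $n^3$; for $I$ this follows from $D\le N$ and (8). Summing (5) and applying the preceding estimates gives
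$$Q(t)-Z(t)=\Pi_2(\tilde I(t))-\Pi_2(I(t))+O(p^2L^2). \tag{9}$$

*Comparing the clocks.* Put $g=\tilde I-I$. If $g\ge Cp^2L^2$, then (8) and (9) give $Q\ge Z$. In that case $B\ge v^+$, so $g'\le0$. Hence $g\le Cp^2L^2$ at all times, and $Q\le Z+O(p^2L^2)<3n$.

If $g\le-Cp^2L^2$, then $Q\le Z$, so $g'\ge-(B-y)^+$. At the start of a period, $(B-y)^+\le(Q-y)^+=O(E)$. This surplus disappears after $O(E)$ departures and does not return within the period. While it lasts, $I'\ge y_i\ge cn$, so by (8) it lasts $O(E/n)$ time units. Therefore
$$\int_0^{pT}(B-y)^+dt=O(pE^2/n)=O(p^3L),$$
and $g\ge-O(p^3L^2)$ at all times.

By (8) and (9), $|Q-Z|=O(p^3L^2)$. Finally, $U(t)=Q(t+\tau)-N(t+\tau)+N(t)$. Replacing arrivals by the $a_k$, and times by neighboring slot boundaries, costs another $O(L)$. □

**Corollary 5.** *There is an integer $\Delta'=O(p^3L^2)$ such that:*

1. *if $s\in\mathcal K$, then $\lceil s\rceil+\Delta'$ is feasible;*
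2. *if $y$ is feasible, then $\min(y,3n)+\Delta'\in\mathcal K$.*

*Proof.* Both $U$ and $\tilde U$ are nonincreasing in the staffing. For integer $y$ satisfying (4), and inner $t$ in slot $k$, lemma 4 therefore gives
$$S(t,y+\Delta+1)\ge\tilde S_k(y)-1/n,\qquad\tilde S_k(y+\Delta)\ge S(t,y)-1/n. \tag{10}$$
Times that are not inner carry a fraction $O(n^{-1/2})$ of a period's arrivals. By lemma 3, an error of this size in (6) is offset by adding $O(\sqrt p)$ agents per period. This proves part 1.

For part 2, note that $y'=\min(y,3n)$ satisfies (4). While $Q<3n$, calls start at the same times under $y$ and $y'$. Thus $S(t,y')\ge S(t,y)-1/n$ for inner $t$. Apply the second inequality of (10) to $y'$, and then apply lemma 3. □

### 3.3. The algorithm

Define
$$\rho(s)=\inf\{\delta\in\mathbb R:s+\delta\in\mathcal K\},\qquad f(s)=\Gamma(s+\rho(s)).$$
By lemma 3, $\rho$ is convex and 1-Lipschitz in the maximum norm. Hence $f$ is convex and $2p$-Lipschitz. By (4) and corollary 5, $|\rho|=O(n)$ on $[0,3n+1]^p$, and
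$$\min_{[0,3n]^p}f\le\mathrm{OPT}+p\Delta'. \tag{11}$$

Simulation evaluates $\rho$ to any accuracy $\eta$ in time polynomial in $n$, the input length and $1/\eta$. To do so, bisect over those $\delta$ for which $s+\delta$ satisfies (4), estimating every $\tilde S_k(s+\delta)$ to within $\epsilon$ from replications of (5). If the estimates satisfy (6), lemma 3 gives $\rho(s)\le\delta+C\epsilon\sqrt{np}$. If they do not, it gives $\rho(s)\ge\delta-C\epsilon\sqrt{np}$.

Finite differences need not be subgradients, so we average them, a standard smoothing device (Nemirovski and Yudin, 1983). Let $F(s)=Ef(s+\omega)$, with $\omega$ uniform on $[0,1]^p$. Then $F$ is convex, $|F-f|\le2p$, and
$$\partial_iF(s)=E\big[f(s+\omega)|_{\omega_i=1}-f(s+\omega)|_{\omega_i=0}\big]. \tag{12}$$

**Algorithm 1.**

*Initialization.* If $n<C_1p^3L^2$, return the two-step schedule. Otherwise take an ellipsoid circumscribing $[0,3n]^p$.

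*Step 1.* Let $s$ be the center of the ellipsoid. If $s$ is outside the box, cut with a violated face. Otherwise estimate (12) by simulation, obtaining $\hat g$ with $\|\hat g-\nabla F(s)\|_1\le1/(3n)$, and use the cut $\hat g^T(s'-s)\le0$. If $\hat g=0$, go to step 3.

*Step 2.* Update the ellipsoid. Return to step 1 until $Cp^2L$ cuts have been made.

*Step 3.* Among the centers that lay in the box, choose $s$ with the least estimate of $f(s)$. Estimate $\rho(s)$ by $\hat\rho$. Both estimates are taken to within 1. Return a rounded cover of $\lceil s+\hat\rho+2\rceil+\Delta'$.

*Proof of theorem 1, part 3.* The differences in (12) are bounded by $2p$. By Hoeffding's inequality, polynomially many replications make all estimates accurate with probability at least $2/3$. Polynomially many bits suffice for the simulation, and for the ellipsoid method (Grötschel, Lovász, and Schrijver, 1988).

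A gradient cut at $s$ retains every $s'$ in the box with $F(s')\le F(s)-1$. The points within 1 of the minimum of $F$ over the box include a cube of side $1/(2p)$. The last ellipsoid has smaller volume than this cube, so some center is within 2 of the minimum. The same is true if $\hat g=0$ occurs.

By (11), the chosen center has $f(s)\le\mathrm{OPT}+p\Delta'+O(p)$. The returned schedule is feasible by corollary 5. It costs at most $f(s)+p\Delta'+O(p)$, which is at most $\mathrm{OPT}+O(p^4L^2)$. □

## 4. Hardness for floors below one half

Now let $l>1/2$ and $\varphi<1/2$. We construct two adjacent periods with a nonconvex trade-off between their staffing levels, and then link many copies by tours.

### 4.1. Building blocks and their limits

Let $b=(1+\kappa)n/2$. We write staffing levels as $b+u\beta$, where the scale $u$ is chosen as follows.

- For part 1, take $u=\lfloor n^{1-\varepsilon/2}\rfloor$ and $\sigma=0$. We may assume that $\varepsilon<1/2$ is rational.
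- For part 2, take $u=\lfloor\sqrt b/\sigma\rfloor$, for a rational constant $\sigma>0$ chosen later.

In both cases $\sqrt b/u\to\sigma$ as $n\to\infty$. Put $\theta'=\lim\tau b/u$, so that $0\le\theta'\le\theta\sigma$.

Fix a small rational $\delta>0$. A *plateau* with parameter $d$ is an interval with arrival rate $b+ud$. A *ramp* with parameter $x_0$ is an interval whose constant rate carries $m$ from $(1-\delta)b$ to $b+\tau b+ux_0+O(1)$. For a rational $\alpha\in(1/2,1)$ to be chosen, define $w\in(0,T)$ and $w_1$ by
$$(1-l)\big(w+(1-\delta)(T-w)\big)=\alpha w,\qquad w_1=w/4. \tag{13}$$
Then $(1-l)(1-\delta)T\le w\le2(1-l)T$. We use two kinds of *items*.

- A *gate* is one period. It consists of a ramp and a plateau, each of length $T/2$.
- A *pair* is two periods. The first consists of a ramp and a plateau of length $w_1$ with parameter $d_1$. The second opens with a plateau of length $w$ with parameter $d_2$, and then has rate $(1-\delta)b$.

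Take $\delta$ so small that, for large $n$, all rates lie in $[\kappa n,n]$, and so that a gate's plateau carries a limiting fraction greater than $1-l$ of its arrivals.

Let $X$ start at the end of the ramp with a normal law of mean $x_0$ and variance $\sigma^2$. On the plateaus let
$$dX=\big(d-\min(X+\theta',\beta)\big)\,dt+\sigma\sqrt2\,dW, \tag{14}$$
where $d$ and $\beta$ are those of the current period.

**Lemma 6.** *Start an item with a Poisson number of calls in service, with mean $(1-\delta)b$. Staff its periods at $b+u\beta_j+o(u)$, with $\beta_1<\beta_2$ for a pair. In each period the following hold as $n\to\infty$.*

1. *Every limit point of the expected number of late calls, divided by $b$, lies between $\int P[X>\beta]\,dt$ and $\int P[X\ge\beta]\,dt$. The integrals are over the period's plateau.*
2. *If $\sigma>0$, the infimum of $S$ over inner times converges to the minimum of $P[X<\beta]$ over the closed plateau.*

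*Proof.* This is a limit theorem of the type in Mandelbaum, Massey, and Reiman (1998). With probability tending to 1, the initial number is below the staffing level, and then $B=\min(Q,y)$ throughout. Put $V_n=(Q-m)/u$ and $g_n=(y-m)/u$. Then
$$V_n(t)=V_n(0)+M_n(t)-\int_0^t\min(V_n,g_n),$$
where $M_n$ is a martingale with jumps of size $1/u$ and predictable variation $u^{-2}\int(\lambda+B)$. The functions $g_n$ are uniformly bounded below. They converge to a finite limit on plateaus and to $+\infty$ elsewhere.

Gronwall's inequality shows that $\sup|V_n|$ is tight, so $(B-m)/b\to0$. The martingale central limit theorem and Gronwall's inequality now give convergence in distribution of $V_n$, in the uniform norm, to the continuous solution $V$ of the limiting equation. On the ramp that equation is linear, and $V$ ends the ramp centered normal with variance $\sigma^2$. On the plateaus, $X=V+\lim(m-b)/u-\theta'$ satisfies (14).

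For any sequence of inner times $t_n\to t$,
$$\frac{U(t_n)-y(t_n)}u=V_n(t_n+\tau)-g_n(t_n)-\frac{\tau m(t_n)}u+o_P(1).$$
If the $t_n$ lie on a plateau, this converges in law to $X(t)-\beta$. If $t$ is outside the closed plateaus, it tends to $-\infty$. If the $t_n$ approach a plateau from outside, it is asymptotically at most $X(t)-\beta$, since $m$ increases on the ramp and decreases after the last plateau.

Part 1 follows from (1) and Fatou's lemma, because times that are not inner have vanishing weight. For part 2, note that $X(t)$ is, given $W$, an increasing bi-Lipschitz function of its initial value. When $\sigma>0$ it therefore has a positive density, and $P[X(t)<\beta]$ is continuous in $t$. □

Each gate has a *level*. In the limit, its constraints hold strictly when $\beta$ is above the level, and one fails strictly when $\beta$ is below it. (When $\varphi=0$ we ignore the floor.) To see this, take $x_0=d$. If $\sigma=0$, the level is $d$, since the whole plateau is on time for $\beta>d$ and late for $\beta<d$. If $\sigma>0$, the probability $P[X(t)<\beta]$ is jointly continuous and strictly increasing in $\beta$, and it tends uniformly to 0 and 1 as $\beta\to-\infty$ and $+\infty$. Translating $x_0$ and $d$ together translates the level, so any level can be arranged.

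In a pair, the first period meets its average constraint strictly, since $w_1<(1-l)T$. By (13), the second period's average constraint says in the limit that $X$ spends expected time at most $\alpha w$ above $\beta_2$. Let $\psi(\beta_1)$ be the critical value of $\beta_2$. If $\sigma>0$, that expected time is continuous, strictly decreasing in $\beta_2$ and nonincreasing in $\beta_1$. Thus $\psi$ is well defined, continuous and nonincreasing. For $\sigma=0$ we compute it below.

### 4.2. A nonconvex trade-off

**Lemma 7.** *Under the hypotheses of either negative statement, we can choose $\sigma$, $\alpha$, the parameters of a pair, and a compact interval of values of $\beta_1$, with the following properties.*

1. *On the interval, $\psi$ is continuous, nonincreasing and not convex, and $\psi(\beta_1)>\beta_1$.*
2. *All limiting constraints of the pair hold strictly if $\beta_2>\psi(\beta_1)$. The second average constraint fails strictly if $\beta_2<\psi(\beta_1)$.*

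*Proof. No floor.* Here $\sigma=\theta'=0$. Take $x_0=0$, $d_1=-1$, $d_2=0$, and $\beta_1$ near $-1$. Then $X$ stays above $\beta_1$ on the first plateau and ends it at $x=-w_1(1+\beta_1)$.

If $0<\beta_2<x$, calls are late at the *start* of the second plateau, for a time $\min(w,x/\beta_2-1)$. If $x<\beta_2<0$, they are late at its *end*, for a time $(w-\log(x/\beta_2))^+$. In the other cases, apart from $x=\beta_2=0$, the plateau is entirely late or entirely on time. Hence
$$\psi=\frac{x}{1+\alpha w}\quad(x\ge0),\qquad\psi=xe^{-(1-\alpha)w}\quad(x\le0).$$
For $\alpha$ near 1 the first slope is the smaller, so $\psi$ has a concave kink at $\beta_1=-1$. A small interval around $-1$ has the required properties.

*A small floor.* Keep these parameters and take $\sigma>0$ small. As $\sigma\to0$, the process $X$ converges to the deterministic path. The monotone function $\psi$ then converges uniformly on the interval, so property 1 persists. For fixed $\sigma>0$, the on-time probabilities along the graph of $\psi$ have a positive minimum $\varphi_0$. This gives property 2 for $\varphi<\varphi_0$.

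*Any floor below one half.* Take $\sigma=1$. Choose $z>0$ so that $\alpha=\Phi(z)$ is rational and $\Phi(5z)<1-\varphi$. We prove the lemma for all sufficiently small $w$, with constants depending only on $z$. This suffices because $w\le2(1-l)T$.

We first study the second plateau alone. Write $x^-=\max(-x,0)$, and let
$$dY=\big(d+(Y+\theta')^-\big)dt+\sqrt2\,dW,\qquad R(a,d)=\frac1w\int_0^wP[Y(t)\ge0]\,dt,$$
where $Y(0)$ is normal with mean $a$ and variance $1+2w_1$. Define $\Psi(d)$ by $R(\Psi(d),d)=\alpha$. The following facts hold uniformly for bounded $a$ and bounded $wd$.

(a) As $w\to0$, $P[Y(rw)\ge0]-\Phi(a+rwd)\to0$ uniformly in $r\in[0,1]$.

(b) We have $\partial R/\partial a\ge c>0$. Indeed, given $W$, the event $Y(t)\ge0$ says that the normal variable $Y(0)$ exceeds a threshold. That threshold is bounded with probability at least $1/2$.

(c) The function $\Psi$ is $we^w$-Lipschitz. Indeed, raising $d$ by $\epsilon$ raises $Y(t)$ by between 0 and $\epsilon w$, while raising $Y(0)$ by $\epsilon$ raises it by at least $\epsilon e^{-w}$.

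By (a), $\Psi(\mu/w)$ converges uniformly for $|\mu|\le z$ to the solution $\Psi_0(\mu)$ of
$$\int_0^1\Phi(\Psi_0(\mu)+r\mu)\,dr=\Phi(z).$$
The range of $\Psi_0(\mu)+r\mu$ over $r\in[0,1]$ contains $z$, so it lies in $[0,2z]$. We have $\Psi_0(0)=z$. Strict concavity of $\Phi$ on $(0,\infty)$ gives $\Psi_0(z)>z/2$ and $\Psi_0(-z)>3z/2$. For small $w$, therefore,
$$\Psi(z/w)+\Psi(-z/w)-2\Psi(0)\ge c. \tag{15}$$

We need this inequality on a much shorter interval. Let $M=\lceil w^{-3}\rceil$ and $\ell=z/(wM)\le zw^2$. The left side of (15) is the sum, over $|j|<M$, of $M-|j|$ times the second difference of $\Psi$ with step $\ell$ at $j\ell$. These weights total $M^2$. So some $d_0=j\ell$ satisfies
$$4\epsilon:=\Psi(d_0+\ell)+\Psi(d_0-\ell)-2\Psi(d_0)\ge cw^6 .$$
By (c), $\epsilon=O(w^3)$. Consider the two points
$$(a,d)=\big(\Psi(d_0\pm\ell)-\epsilon,\ d_0\pm\ell\big), \tag{16}$$
whose midpoint is $(\Psi(d_0)+\epsilon,d_0)$. By (b), $R\le\alpha-cw^6$ at both points and $R\ge\alpha+cw^6$ at their midpoint.

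Now define the pair by $x_0=\Psi(d_0)$, $d_1=-2z$ and $d_2=d_0$. Restrict attention to the square
$$|\beta_1+2z|\le z/8,\qquad|\beta_2|\le z/8.$$
If the drift on the first plateau were simply $d_1-\beta_1$, then $X-\beta_2$ on the second plateau would be $Y$, with
$$a=x_0+w_1(d_1-\beta_1)-\beta_2,\qquad d=d_0-\beta_2. \tag{17}$$

This simplification changes each late probability on the second plateau by at most $Ce^{-c/w}$. Indeed, outside an event of that probability, the Brownian term stays within $z/32$ of zero over both plateaus. A path starting at or above $-3z/2$ then stays above $\beta_1$ on the first plateau, so the two drifts agree. The path starting at $-3z/2$ stays below $-z/2+z/16+O(w)<\beta_2$ on the second plateau. Paths starting lower are therefore on time there in both models.

The affine map (17) is invertible. The points (16) correspond to $\beta_2=O(w^2)$ and $\beta_1=-2z+O(w)$, so they lie in the square. Since $e^{-c/w}=o(w^6)$, both lie strictly above the graph of $\psi$, and their midpoint lies strictly below it. Thus $\psi$ is not convex.

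Finally, (a) and (17) give $\psi(\beta_1)=o(1)$ uniformly for $|\beta_1+2z|\le z/8$. In particular $\psi(\beta_1)>\beta_1$. On the graph of $\psi$, the late probability is at most $\Phi(2z+17z/8)+o(1)$ on the first plateau and $\Phi(2z)+o(1)$ on the second. Both bounds are below $1-\varphi$, so the floors hold strictly. □

### 4.3. Returning to the finite system

Since $\psi$ is nonincreasing and not convex, there is a rational $\pi\ge0$ such that $\pi\beta+\psi(\beta)$ is larger at some point than at a point on each side of it. Take the component of a suitable strict superlevel set that contains the middle point. This gives $\beta_-<\beta_+$ and a constant $G_0$ such that
$$G(\beta):=\pi\beta+\psi(\beta)-G_0$$
vanishes at $\beta_\pm$ and is positive between them. Put $\nu=(\beta_+-\beta_-)/3$.

A *buffer* is a run of $\lceil3T^{-1}\log n\rceil$ periods with arrival rate $(1-\delta)b$.

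**Lemma 8.** *Fix a small $\eta>0$ and finitely many gate levels. The item parameters can be replaced by rational constants so that the following holds for all large $n$. Consider any horizon of $p\le n$ periods consisting of items, each preceded by a buffer.*

1. *If $y$ is feasible, each gate of level $a$ has $\beta>a-\eta$. Each pair with $\beta_1\le\beta$, for some $\beta\in[\beta_-,\beta_+]$, has $\beta_2>\psi(\beta)-\eta$.*
2. *Suppose that buffers have at least $n^3$ agents, each gate of level $a$ has $\beta\ge a+\eta$, and each pair has $(\beta_1,\beta_2)\ge(\beta,\psi(\beta)+\eta)$ for some $\beta\in\{\beta_-,\beta_+\}$. Then $y$ is feasible.*

*Proof.* For part 1, monotonicity lets us give unlimited staffing to all periods outside the item. Its initial state is then Poisson, with mean $(1-\delta)b+O(n^{-2})$. Apply lemma 6 to a gate at $a-\eta$, and to a pair at the points $(\beta,\psi(\beta)-\eta/2)$ for $\beta$ in a fine finite grid. All are infeasible for large $n$. Monotonicity and continuity of $\psi$ give the claim.

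For part 2, the total number of calls is below $n^3$ with probability $1-O(1/n)$. On that event nobody waits during a buffer. The probability that any call arriving before a given buffer survives it is also $O(1/n)$. Hence each item starts within $o(1)$ in total variation of the initial law in lemma 6, uniformly over the items. Apply that lemma and monotonicity.

Only finitely many strict limiting inequalities were used. They persist under small changes of the parameters. □

### 4.4. The reduction

We use the following theorem of Petrank (1994). There is an $\epsilon_0>0$ such that, given a family of $O(q)$ triples on $3q$ elements, it is NP-hard to distinguish these two cases:

- *yes:* there are $q$ disjoint triples;
- *no:* there are at most $(1-\epsilon_0)q$ disjoint triples.

*Proof of the negative statements in theorem 1.* Let $n$ be a large fixed power of $q$. We may assume that $q$ is large. The horizon consists of one block for each element, followed by one block for each triple. Every item is preceded by a buffer, which belongs to its block.

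- The block of element $e$ has a gate $e1$ of level 0, followed by a gate $e2$ of level $\nu$.
- The block of triple $J$ has a pair $(J1,J2)$, then a gate $J3$ of level $\psi(\beta_+)$, then a gate $J4$ of level $\beta_-$.

Thus $p=O(q\log n)$ and $qu=o(n)$. The tours are the following intervals:

- each buffer and each block;
- for each $J$, the interval from $J2$ through $J3$;
- for each $J$ and each $e\in J$, a *long tour* from $e2$ through $J3$.

The wage is 1 in periods $e1,e2,J2,J4$, is $\pi$ in periods $J1$, and is 0 elsewhere. We rescale the costs at the end. The instance can be built in polynomial time.

Let $f_{eJ}$ be the number of agents on a long tour, divided by $u$. Every schedule satisfies
$$\beta_{e2}-\beta_{e1}=\sum_Jf_{eJ},\qquad\beta_{J1}-\beta_{J4}=\sum_ef_{eJ},\qquad\beta_{J2}=\beta_{J3}. \tag{18}$$
Let $C^*$ be the wage bill when each paid gate is exactly at its level and each pair has $\pi\beta_1+\beta_2=G_0$.

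*The yes case.* For each of the $q$ disjoint triples, put $\lceil u\nu\rceil$ agents on each of its three long tours. Use the block tours to bring the gates $e1$ and $J4$ to their levels plus $\eta$, rounding up. This is possible because all long tours together carry $O(qu)=o(b)$ agents.

By (18), each $e2$ is then at least its level plus $\eta$. Also $\beta_{J1}=\beta+\eta+O(1/u)$, where $\beta=\beta_+$ for the chosen triples and $\beta=\beta_-$ for the others. Since $\psi(\beta)>\beta$, we can use the tour from $J2$ through $J3$ to raise $\beta_{J2}$ to $\psi(\beta)+\eta$, again rounding up. This also satisfies $J3$, as $\psi$ is nonincreasing. Put $n^3$ agents on each buffer tour. By lemma 8 the schedule is feasible, so
$$\mathrm{OPT}\le C^*+C\eta qu. \tag{19}$$

*The no case.* Take any feasible schedule. For a paid gate $t$ of level $a$, let $\zeta_t=\beta_t-a+\eta$, which is nonnegative by lemma 8. Let $\bar\beta_J$ be the point of $[\beta_-,\beta_+]$ nearest to $\beta_{J1}$.

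By (18), $\beta_{J1}\ge\beta_--\eta$, and so $\beta_{J1}\ge\bar\beta_J-\eta$. Also $\beta_{J2}\ge\psi(\bar\beta_J)-\eta$. This follows from the pair if $\beta_{J1}\le\beta_+$, and from gate $J3$ otherwise. The cost is therefore at least
$$C^*+u(\Xi-C\eta q),\qquad\Xi:=\sum_t\zeta_t+\sum_JG(\bar\beta_J). \tag{20}$$

We show that $\Xi$ is of order at least $q$. By (18), $\sum_Jf_{eJ}=\nu+\zeta_{e2}-\zeta_{e1}$. Reduce the flows to $f'_{eJ}\ge0$ so that each element sends $\min(\nu,\sum_Jf_{eJ})$ in total. Let $v_J=\sum_ef'_{eJ}\in[0,3\nu]$. Then
$$\sum_Jv_J\ge3q\nu-\Xi,\qquad\sum_J|\beta_-+v_J-\bar\beta_J|\le2\Xi+C\eta q.$$
For each $\epsilon'>0$, compactness gives a constant $C'$ such that $\mathrm{dist}(\beta,\{\beta_-,\beta_+\})\le\epsilon'+C'G(\beta)$ on $[\beta_-,\beta_+]$. Hence
$$\sum_J\mathrm{dist}(v_J,\{0,3\nu\})\le(2+C')\Xi+C(\eta+\epsilon')q .$$

A triple with $v_J>5\nu/2$ receives more than $\nu/2$ from each of its elements. Such triples are disjoint, so there are at most $(1-\epsilon_0)q$ of them. Every other triple has $v_J\le5\,\mathrm{dist}(v_J,\{0,3\nu\})$. Consequently
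$$3q\nu-\Xi\le3\nu(1-\epsilon_0)q+5(2+C')\Xi+C(\eta+\epsilon')q .$$
Fix a small $\epsilon'$. For all small $\eta$ we obtain $\Xi\ge\gamma q$, where $\gamma>0$ does not depend on $\eta$.

*The gap.* Choose $\eta$ small compared with $\gamma$. By (19) and (20), the optimal costs in the two cases are separated by at least $\gamma qu/2$. Fixed rational approximations of the constants determine $C^*$ to within $\eta qu$, so we can compute a threshold that separates the cases.

Each tour costs $O(q)$. After scaling the costs into $[0,1]$, the gap is at least $cu$. When $n$ is a sufficiently large power of $q$, the excess excluded in theorem 1 is $o(u)$. A polynomial algorithm with that excess would distinguish the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 5. Conclusions

The difficulty of this staffing problem depends on how the service requirement is written. A period average lets the planner choose which callers to disappoint. Lemma 7 shows that this choice creates nonconvex trade-offs, and ordinary shifts suffice to combine them into a hard problem. A floor of one half removes the nonconvexity, up to an error that grows only polylogarithmically with the size of the center. Cutting planes then attain an accuracy that the original formulation does not allow.

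Our results identify exponents of $n$. We have not optimized the power of $p$ or the running time, and we do not claim that algorithm 1 is practical as written. For a given period length and target, the critical floor lies between $\varphi_0$ and $1/2$, and we have not located it. It would also be useful to extend the positive result to abandonment, general service times, and waiting limits that do not shrink with $n$.
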